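# The Time–Approximation Trade-off of the Densest k-Subgraph Problem with Perfect Completeness under Randomized Almost-ETH, with Consequences for Parameterized Metric Graphs

Claude

*Autonomous unpublished manuscript*

***Abstract*—In graphs satisfying the β-triangle inequality, a greedy algorithm approximates the weighted densest k-subgraph problem (Δ_β-WDkS) with ratio $\frac1{2\beta}$. We study how much time any improvement needs. For fixed $\epsilon>0$ and any $1\le s\le N$, we give a randomized reduction from 3SAT with $N$ clauses to graphs with $2^{O(N^\epsilon\sqrt{Ns})}$ vertices. With high probability, a satisfiable formula yields a graph with a $k$-clique, and an unsatisfiable one yields a graph whose $k$-subgraphs have density at most $2^{-s}$. The best previous size was $2^{\tilde O(N^{3/4}s^{1/4})}$. Under the randomized Almost-Exponential Time Hypothesis, it follows that for every fixed $0<\sigma<1$, telling a $k$-clique from density $2^{-(\log n)^\sigma}$ takes time $n^{(\log n)^{1-\sigma-o(1)}}$. This matches the algorithm of Feige and Seltser up to the $o(1)$ term. Under the same hypothesis, the same lower bound holds for approximating Δ_β-WDkS with ratio $\frac1{2\beta}+2^{-(\log n)^\sigma}$, for every rational $\beta>\frac12$. Every constant ratio above $\frac1{2\beta}$ then needs time $n^{(\log n)^{1-o(1)}}$, which for $\beta\le1$ nearly matches the known approximation scheme.**

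## I. INTRODUCTION

Selecting $k$ objects with the largest total pairwise weight is a basic task in network analysis and facility location. When weights express similarity, the selected objects form a cohesive group. When weights are distances, they form a well-dispersed set. Both versions are NP-hard, so one wants to know which approximation ratio can be reached in a given amount of time.

For $\beta\ge\frac12$, a complete graph with nonnegative weights $w$ is *Δ_β-metric* if $w(u,v)\le\beta\,(w(u,x)+w(x,v))$ for all distinct vertices $u,v,x$. In an unweighted graph, the *density* of a set of $k$ vertices is its number of edges divided by $\binom k2$. We consider two problems.

Δ_β-WEIGHTED DENSEST k-SUBGRAPH PROBLEM (Δ_β-WDkS)
**Input:** A Δ_β-metric graph and an integer $k$.
**Output:** A set of $k$ vertices spanning the largest total weight.

DENSEST k-SUBGRAPH WITH PERFECT COMPLETENESS (Gap-DkS($\delta$))
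**Input:** An unweighted graph $G$ and an integer $k$.
**Output:** "Yes" if $G$ has a $k$-clique, and "no" if every set of $k$ vertices has density at most $\delta$.

**Known results.** Hassin, Rubinstein and Tamir [14] gave a greedy $\frac12$-approximation algorithm for $\beta=1$. In the framework of stability of approximation [5], Chang, Chen, Hung, Kao and Klasing [8] showed that its ratio is $\frac1{2\beta}$ for every $\beta>\frac12$. They asked whether this ratio can be improved, especially for $\beta<1$, and whether a polynomial-time approximation scheme exists.

Their NP-hardness proof gives weight $2\beta$ to edges and weight $1$ to non-edges. These weights turn Gap-DkS($\delta$), for small $\delta$, into the problem of beating $\frac1{2\beta}$. Hardness results for sparse instances, such as [15], give no constant gap in this way, because the non-edges then dominate the objective.

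The algorithm of Feige and Seltser [12], with its degree threshold adjusted as noted in [17], solves Gap-DkS($\delta$) in time $n^{O(1+\log n/\log(1/\delta))}$. Barman [4] approximates the density within any additive constant in time $n^{O(\log n)}$. Abboud, Cohen-Addad, Lee and Manurangsi [2] obtained an $n^{O(\log n)}$-time approximation scheme for metric graphs. They also observed that this much time is needed to beat $\frac12$ under an average-case assumption, the Strongish Planted Clique Hypothesis.

Worst-case lower bounds come from reductions from 3SAT with $N$ clauses that use birthday repetition [1]. Braverman, Ko, Rubinstein and Weinstein [6] reached size $2^{\tilde O(\sqrt N)}$, but only for a constant $\delta$ close to $1$. See Popa [20] for a recent study of such graphs. Manurangsi [17] reached $\delta=2^{-s}$ with size $2^{\tilde O(N^{3/4}s^{1/4})}$.

The results of [6], [17] were first stated under the Exponential Time Hypothesis. The 2026 revision of [17] reports that this hypothesis has been refuted, and replaces it by a weaker one, Almost-ETH. The reductions in [6], [17] are deterministic. Ours is randomized, so we need the randomized form of the hypothesis.

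**Randomized Almost-ETH.** *For every constant $\gamma>0$, no bounded-error randomized algorithm decides 3SAT with $N$ clauses in time $O(2^{N^{1-\gamma}})$.*

In this paper, we reduce 3SAT to Gap-DkS($2^{-s}$) with size $2^{O(N^\epsilon\sqrt{Ns})}$ for every fixed $\epsilon>0$. The table lists the exponents $x$ in the resulting time bounds $n^{(\log n)^{x\pm o(1)}}$ for Gap-DkS($\delta$). The lower bounds hold under randomized Almost-ETH.

| Density $\delta$ | Earlier lower bound | This paper | Algorithm [12] |
|---|---|---|---|
| a constant close to $1$ | $1$ [6] | $1$ | $1$ |
| any constant in $(0,1)$ | $1/3$ [17] | $1$ | $1$ |
| $2^{-(\log n)^\sigma}$, $0<\sigma<1$ | $(1-\sigma)/3$ [17] | $1-\sigma$ | $1-\sigma$ |

In reductions of this kind, a vertex represents a question together with an answer. The main obstacle, discussed in [6], [17], is that a dense subgraph may hold many answers to a few questions and ignore the other questions. We attach to each vertex a vector from a symplectic space. A spectral bound then forces every dense subgraph to spread over many questions.

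In Section II, we turn a formula into a two-prover game. In Section III, we encode the answers of this game by subspaces. In Section IV, we build the graph and prove the reduction, which needs no hypothesis. In Section V, we derive the conditional lower bounds for Gap-DkS and Δ_β-WDkS. Section VI contains concluding remarks.

Throughout, logarithms have base $2$, $[m]=\{1,\dots,m\}$, and $n$ is the number of vertices of the input graph of Gap-DkS or Δ_β-WDkS. Approximation ratios are at most $1$.

## II. FROM 3SAT TO A GAME ON ROWS AND COLUMNS

A *constraint graph* over an alphabet $\Sigma$ lists, for each edge, the pairs of labels allowed at its ends. The next lemma is Dinur's PCP theorem. It follows from the bounded-occurrence form [17, Theorem 6] by taking the clause–variable incidence graph.

**Lemma 1** ([10]). *There are constants $\epsilon_0>0$ and $\Delta$, a finite alphabet $\Sigma$, and a polynomial-time algorithm with the following property. It maps a 3SAT formula with $N$ clauses to a bipartite constraint graph over $\Sigma$ with $N'\le N(\log N)^{O(1)}$ vertices and maximum degree at most $\Delta$. If the formula is satisfiable, some labeling satisfies all edges. Otherwise every labeling violates at least $2\epsilon_0N'$ edges.*

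We write edges as $(u,v)$, with $u$ on the left side and $v$ on the right side. Let $r,m\ge2$ be integers with $\nu:=rm^2\ge N'$. Take $\lfloor\nu/N'\rfloor$ disjoint copies of the graph and add isolated vertices until there are exactly $\nu$ vertices. For an unsatisfiable formula, every labeling now violates at least $\epsilon_0\nu$ edges.

Arrange the vertices in $r$ arrays of size $m\times m$. Rotate each of the $rm$ rows cyclically by an independent uniform amount. The game is as follows.

1) A *question* is an element $q\in Q:=[m]^{2r}$. For each $i\in[r]$, it selects row $q_i$ and column $q_{r+i}$ of array $i$.
2) An *answer* is an element of $(\Sigma^m)^{2r}$. It labels each selected row and each selected column.
3) Two provers receive independent uniform questions. They *win* if their labels satisfy every edge $(u,v)$ with $u$ on a row of the first prover and $v$ on a column of the second.

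A strategy maps questions to answers. The *value* of the game is the largest winning probability of a pair of strategies.

A *table* is a map $T:[2r]\times[m]\to\Sigma^m$. It defines the strategy $T(q)=(T(i,q_i))_{i\in[2r]}$. A labeling that satisfies all edges gives a table with which the provers always win.

The next lemma is a birthday repetition bound in the spirit of [18]. Its proof uses the rectangle method known from direct product theorems such as [19].

**Lemma 2.** *There is a constant $c>0$ such that, for an unsatisfiable formula, the game has value at most $3\cdot2^{-cr/\log\nu}$ with probability at least $1-2^{-rm}$ over the rotations.*

*Proof.* For a row $R$ and a question $q'$, the *load* of $R$ is the number of edges $(u,v)$ with $u\in R$ and $v$ on a column selected by $q'$. Call $R$ *overloaded* if its load exceeds a constant $\Lambda$ chosen below. We first show that, with probability at least $1-2^{-rm}$,

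$$\text{for every } q', \text{ the overloaded rows have total load at most } \epsilon_0rm/8. \tag{1}$$

The loads sum to at most $\Delta rm$, so at most $\Delta rm/\Lambda$ rows are overloaded. Fix $q'$ and a set of at most this many rows. These rows have at most $\Delta^2rm^2/\Lambda$ neighbors. The selected columns contain one uniform vertex from each row, independently. The number of selected neighbors is therefore a sum of independent indicators with mean at most $\Delta^2rm/\Lambda$.

Put $\zeta=\epsilon_0/(8\Delta)$. By the Chernoff bound, this number reaches $\zeta rm$ with probability at most $(e\Delta^2/(\zeta\Lambda))^{\zeta rm}$. For large $\Lambda$ this is at most $8^{-rm}$. There are $m^r\le2^{rm}$ choices of columns and at most $2^{rm}$ sets of rows. Each selected neighbor contributes at most $\Delta$ to the total load, so a union bound gives (1).

Assume (1) and fix two strategies. Consider a rectangle $A\times A'\subseteq Q\times Q$ and an index $i\in[r]$. We split its pairs $(q,q')$ according to three pieces of information, in this order:

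(a) the row $R$ of array $i$ selected by $q$;

(b) either the fact that $R$ is overloaded for $q'$, or the list of edges counted in its load, with the second prover's labels on their right ends;

(c) whether the first prover's labels violate a listed edge.

Each piece depends on only one of the two questions, given the earlier pieces. Hence every part is a rectangle. There are at most $\nu^{c_0}$ parts, for a constant $c_0$. A part is *lost* if (c) reports a violation.

Choose a constant $\gamma_0>0$ with $2\Delta\sqrt{2\gamma_0}\le\epsilon_0/2$, and put $\tau=\epsilon_0/(16\Lambda)$. We may assume $\tau\le\frac12$.

*Claim. If $A\times A'$ has measure at least $2^{-\gamma_0r}$, then for some $i$ the lost parts cover at least a fraction $\tau$ of it.*

Let $q\in A$ and $q'\in A'$ be uniform. Call a row *rare* if $q$ selects it with probability below $\frac1{2m}$. Define rare columns in the same way using $q'$.

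Let $\phi_i$ be the fraction of rare rows in array $i$. The distribution of $q_i$ has total variation distance at least $\phi_i/2$ from uniform. By Pinsker's inequality, its entropy is at most $\log m-\phi_i^2/2$. The entropy of $q$ is at least $\log|Q|-\gamma_0r$, so subadditivity gives $\sum_i\phi_i^2\le2\gamma_0r$. Thus at most $\sqrt{2\gamma_0}\,\nu$ vertices lie on rare rows. The same holds for columns. Call an edge $(u,v)$ *good* if neither the row of $u$ nor the column of $v$ is rare. At most $\epsilon_0\nu/2$ edges are not good.

Label each left vertex on a non-rare row as the first prover does, on a random $q\in A$ conditioned on selecting that row. Independently, label each right vertex on a non-rare column in the same way using $A'$ and the second prover. Label the other vertices arbitrarily. This labeling always violates at least $\epsilon_0\nu/2$ good edges.

For a non-rare row $R$, let $g(R,q')$ be the expected number of violated edges among those counted in its load. Here $q\in A$ is conditioned on selecting $R$. Every non-rare column is selected with probability at least $\frac1{2m}$, so

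$$\mathbb E_{q'}\sum_R g(R,q')\ \ge\ \frac1{2m}\cdot\frac{\epsilon_0\nu}2=\frac{\epsilon_0rm}4 .$$

By (1), rows that are not overloaded contribute at least $\epsilon_0rm/8$ to the left side. For such a row, a violation has conditional probability at least $g(R,q')/\Lambda$. Hence the lost fractions for $i=1,\dots,r$ sum to at least $\frac1{2m}\cdot\frac{\epsilon_0rm}{8\Lambda}=\tau r$. This proves the claim.

Now start from $Q\times Q$ and perform $t_0=\lfloor\gamma_0r/(2c_0\log\nu)\rfloor$ rounds. In each round, set aside the rectangles of measure below $2^{-\gamma_0r}$, split the others as in the claim, and delete the lost parts. At most $\nu^{c_0t_0}\le2^{\gamma_0r/2}$ rectangles are set aside in total. Those remaining at the end have total measure at most $(1-\tau)^{t_0}$. No winning pair is deleted, so the value is at most $2^{-\gamma_0r/2}+(1-\tau)^{t_0}$. This is at most $3\cdot2^{-cr/\log\nu}$ for a small constant $c$. □

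## III. ENCODING ANSWERS BY ISOTROPIC SUBSPACES

Let $\Omega=\mathbb F_p^d$ carry a nondegenerate alternating bilinear form $[\cdot,\cdot]$. Orthogonality in $\Omega$ always refers to this form. A subspace $U$ is *isotropic* if $U\subseteq U^\perp$. Recall that $\dim U^\perp=d-\dim U$ for every subspace $U$, and that every isotropic subspace lies in an isotropic subspace of dimension $d/2$.

Fix an integer $b\ge2$, put $D=b+1$, and suppose that $m=h^b$ for an integer $h\ge2$. For $t=(t_1,\dots,t_b)$, let $\lambda(t)$ be the vector of the $m$ monomials in $t$ whose exponents are all less than $h$. Constants in this section may depend on $b$.

We need three elementary lemmas. The first one makes the columns of an integer matrix perpendicular.

**Lemma 3.** *Let $K\ge3m+2$ be an integer. Let $Y_0$ be an integer matrix with $m$ columns such that all entries of $Y_0^{\mathsf T}Y_0$ have absolute value at most $K^2$. One can append $7m$ integer rows, with entries of absolute value at most $2K^2$, so that the resulting matrix $Y$ satisfies $Y^{\mathsf T}Y=2K^4I$.*

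*Proof.* For $i=1,\dots,m$ in turn, append three rows. In these rows, the columns before $i$ are zero and column $i$ is $(K^2,K,1)$. Each column $i'>i$ receives three integers of absolute value less than $K$, chosen as follows. Over the earlier rows, the inner product of columns $i$ and $i'$ has absolute value at most $K^2+3mK^2<K^3$. Write its negative with three signed digits in base $K$, and put these digits in column $i'$. The two columns are now perpendicular. They remain so because column $i$ is zero in all later triples.

Each column now has squared length at most $K^4+(3m+2)K^2+1\le2K^4$. Give each column four more rows in which all other columns are zero. By Lagrange's four-square theorem, we can fill them so that the squared length is exactly $2K^4$. □

The second lemma is an instance of the footprint method [13].

**Lemma 4.** *Let $p>2H$ be prime, and let $\mathcal A\subseteq\{-H,\dots,H\}^M$ have more than $(2HM+1)^j$ elements. Then the tensors $a^{\otimes D}$, $a\in\mathcal A$, span a space of dimension at least $\binom jD$ over $\mathbb F_p$.*

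*Proof.* Fix a monomial order. Call a monomial *standard* if, as a function on $\mathcal A$, it is not a linear combination of smaller monomials. The standard monomials form a basis of the functions on $\mathcal A$. They are closed under taking divisors, and their exponents are at most $2H$.

At most $(2HM+1)^j$ monomials with such exponents involve fewer than $j$ variables. So some standard monomial involves at least $j$ variables. It has at least $\binom jD$ squarefree divisors of degree $D$. These are coordinates of $a^{\otimes D}$, and they are linearly independent as functions on $\mathcal A$. □

In contrast, the tensor powers of the vectors $\lambda(t)$ span a small space. Put

$$\mathcal S=\operatorname{span}\{\lambda(t)^{\otimes D}:t\in\mathbb F_p^b\}.$$

**Lemma 5.** *Every subspace $U\subseteq\mathbb F_p^m$ satisfies $\dim(\mathcal S\cap U^{\otimes D})\le D^b\dim U$. In particular, $\dim\mathcal S\le D^bm$.*

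*Proof.* Let $\mathcal P_i$ be the space of polynomials in $t$ with all exponents at most $i(h-1)$. We identify $\mathcal P_1$ with the dual of $\mathbb F_p^m$ through $\lambda$. A tensor $\sum_tc_t\lambda(t)^{\otimes D}$ takes the value $\Phi(f_1\cdots f_D)$ on $f_1,\dots,f_D\in\mathcal P_1$, where $\Phi(f)=\sum_tc_tf(t)$. Such products span $\mathcal P_D$, so the tensor and the functional $\Phi$ on $\mathcal P_D$ determine each other.

Let $\kappa=\dim U$, and let $\mathcal I\subseteq\mathcal P_1$ be the annihilator of $U$. If the tensor lies in $U^{\otimes D}$, then $\Phi$ vanishes on the span of $\mathcal I\cdot\mathcal P_{D-1}$. It suffices to show that this span has codimension at most $D^b\kappa$ in $\mathcal P_D$.

Fix a monomial order. All but $\kappa$ monomials of $\mathcal P_1$ are leading monomials of elements of $\mathcal I$. For a monomial $t^\alpha\in\mathcal P_D$, put $\alpha'=\lfloor\alpha/D\rfloor$ coordinatewise. Then $t^{\alpha'}\in\mathcal P_1$ and $t^{\alpha-\alpha'}\in\mathcal P_{D-1}$. If $t^{\alpha'}$ is the leading monomial of $f\in\mathcal I$, then $t^\alpha$ is the leading monomial of $f\,t^{\alpha-\alpha'}$. Each $\alpha'$ arises from at most $D^b$ vectors $\alpha$. Hence at most $D^b\kappa$ monomials of $\mathcal P_D$ are not leading monomials of the span. □

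We can now give the encoding. Property (b) below is a form of subspace evasiveness [11], [21]. We obtain it from a random polynomial map, as in random algebraic constructions of extremal graphs [7]. The low degree of this map makes property (c) possible, although there may be far more than $d$ questions.

**Theorem 1.** *There is a randomized construction of a prime $p\ge2^r$, a multiple $d$ of $16$, a space $\Omega=\mathbb F_p^d$ as above, and a set of at most $p^{d/16}$ tokens. It runs in time $p^{O(d)}$, where*

$$d\log p=O\big(h^3mr\log(rm)\big).$$

*Each token $z$ has a question, an answer, an isotropic subspace $U_z\subseteq\Omega$ and a vector $v_z\in U_z$. Every question has a token, and the following hold.*

*(a) If $z\ne z'$ have the same question, then $U_z$ and $U_{z'}$ are not orthogonal.*

*(b) With probability $1-O(2^{-r})$, every subspace of dimension at most $3d/4$ contains $v_z$ for at most $\sqrt p$ tokens $z$ of any one question.*

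*(c) For each fixed table $T$, with probability $1-O(2^{-r})$ there are tokens $z_q$, $q\in Q$, such that $z_q$ has question $q$ and answer $T(q)$, and $\sum_qU_{z_q}$ is isotropic.*

*Proof.* **Parameters.** Identify $[m]$ with $\{0,\dots,h-1\}^b$ and $\Sigma$ with $\{0,\dots,|\Sigma|-1\}$. Let $\ell_1,\dots,\ell_{2r}$ be the first $2r$ primes larger than $\max(h,|\Sigma|)$, and let $P$ be their product. Then $\log P=O(r\log(rm))$. For $q\in Q$, let $t(q)\in\{0,\dots,P-1\}^b$ satisfy $t(q)\equiv q_i\pmod{\ell_i}$ for all $i$. Write $\lambda_q=\lambda(t(q))\in\mathbb Z^m$. Its entries are at most $P^{bh}$.

Put $c_1=13D^{2b}+3$ and $c_2=1024\,c_1D^D$, and define

$$j=c_2h,\qquad M_0=c_1jm,\qquad M=M_0+8m,\qquad d=16(M+m),$$

$$B=MP^{bh},\qquad H=B^5 .$$

Choose a prime $p$ with $B^{12j}<p\le2B^{12j}$. Then $d=O(hm)$ and $\log p=O(h^2r\log(rm))$, as required. We also have

$$(2HM+1)^j\le B^{6j}<\sqrt p,\qquad \binom jD\ge\frac{j^D}{D^D}\ge1024\,c_1jm\ge32d. \tag{2}$$

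**Tokens.** A token is a pair $z=(q,a)$ with $q\in Q$, $a\in\{-H,\dots,H\}^M$, and

$$\|a\|^2=2B^8\|\lambda_q\|^2 \tag{3}$$

over the integers. Its question is $q$. The $i$-th part of its answer consists of the first $m$ coordinates of $a$ modulo $\ell_i$, where residues outside $\Sigma$ are read as $0$. Since $|Q|\le P^b\le p$, there are at most $p^{M+1}\le p^{d/16}$ tokens.

Let $\Omega$ be the orthogonal direct sum of two spaces. The first is $\Omega_0=\mathbb F_p^{M+m}\times\mathbb F_p^{M+m}$, with the form $[(x,y),(x',y')]=x\cdot y'-y\cdot x'$. The second is a space $\Omega_1$ of dimension $7d/8$ with any nondegenerate alternating form. Choose a uniformly random linear map $\Psi:(\mathbb F_p^M)^{\otimes D}\to\Omega_1$. This is the only random choice. For a token $z=(q,a)$, set

$$\varphi_z=(a,-2B^8\lambda_q),\qquad\psi_z=(a,\lambda_q),\qquad v_z=\Psi(a^{\otimes D}).$$

Let $U_z$ be spanned by $(\varphi_z,0)\in\Omega_0$, $(0,\psi_z)\in\Omega_0$ and $v_z\in\Omega_1$. For tokens $z=(q,a)$ and $z'=(q',a')$,

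$$[(\varphi_z,0),(0,\psi_{z'})]=a\cdot a'-2B^8\,\lambda_q\cdot\lambda_{q'}. \tag{4}$$

By (3) and (4), $U_z$ is isotropic.

**Proof of (a).** If $q=q'$ and $a\ne a'$, then (3) shows that the right side of (4) equals $-\|a-a'\|^2/2$. This is a nonzero integer of absolute value at most $2MH^2<p$. Hence it is nonzero modulo $p$.

**Proof of (b).** Suppose (b) fails. By (2) and Lemma 4, there are $32d$ vectors $a$ with linearly independent tensors $a^{\otimes D}$ whose images lie in a subspace of $\Omega_1$ of dimension at most $3d/4$. For fixed vectors, the images are independent and uniform. They lie in a fixed such subspace with probability at most $(p^{-d/8})^{32d}=p^{-4d^2}$. There are at most $(p^{d/16})^{32d}=p^{2d^2}$ choices of vectors and at most $p^{d^2}$ subspaces. So (b) fails with probability at most $p^{-d^2}$.

**Proof of (c).** Fix $T$. For each $i$, every coordinate of the map $x\mapsto T(i,x)$ is given by a polynomial over $\mathbb F_{\ell_i}$ with all exponents less than $h$. Combine the coefficients by the Chinese remainder theorem. This gives a matrix $X\in\{0,\dots,P-1\}^{m\times m}$ with

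$$X\lambda_q\equiv T(i,q_i)\pmod{\ell_i}\qquad\text{for all } q \text{ and } i.$$

For each $Z\in[B]^{M_0\times m}$, stack $X$ above $Z$ and apply Lemma 3 with $K=B^2$. We obtain an $M\times m$ matrix $Y_Z$ with $Y_Z^{\mathsf T}Y_Z=2B^8I$. The entries of $Y_Z\lambda_q$ have absolute value at most $2B^4mP^{bh}\le H$. Hence $(q,Y_Z\lambda_q)$ is a token with answer $T(q)$. In particular, every question has a token.

For fixed $Z$, the expression (4) vanishes on every two of these tokens. Their vectors $v_z$ lie in $\Psi(\mathcal S_Z)$, where $\mathcal S_Z=Y_Z^{\otimes D}\mathcal S$. It remains to find one $Z$ for which $\Psi(\mathcal S_Z)$ is isotropic. We use the second moment method.

Since $0<2B^8<p$, each $Y_Z$ is injective modulo $p$. So all spaces $\mathcal S_Z$ have dimension $\rho:=\dim\mathcal S\le D^bm$. Let $\pi_i$ be the probability that $i$ independent uniform vectors of $\Omega_1$ are linearly independent and pairwise orthogonal. As $2\rho\le7d/8$, for $0\le i\le\rho$ we have

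$$\pi_i=\prod_{l=0}^{i-1}\big(p^{-l}-p^{\,l-7d/8}\big)\ \ge\ \prod_{l=0}^{i-1}p^{-l-1}\ \ge\ p^{-i\rho}.$$

Let $\mathcal E_Z$ be the event that $\Psi$ is injective on $\mathcal S_Z$ and $\Psi(\mathcal S_Z)$ is isotropic. Then $\Pr[\mathcal E_Z]=\pi_\rho$.

Let $i(Z,Z')=\dim(\mathcal S_Z\cap\mathcal S_{Z'})$. Extend a basis of this intersection to bases of the two spaces. All the resulting vectors together are linearly independent, so their images are independent and uniform. Revealing the images of the common basis first, we get

$$\Pr[\mathcal E_Z\cap\mathcal E_{Z'}]=\pi_\rho^2/\pi_{i(Z,Z')}.$$

By the Cauchy–Schwarz inequality,

$$\Pr[\text{some }\mathcal E_Z\text{ holds}]\ \ge\ \Big(\mathbb E_{Z,Z'}\big[1/\pi_{i(Z,Z')}\big]\Big)^{-1}, \tag{5}$$

where $Z$ and $Z'$ are independent and uniform.

Let $W$ be the intersection of the column spaces of $Y_Z$ and $Y_{Z'}$ over $\mathbb F_p$, and let $\kappa=\dim W$. Then $\mathcal S_Z\cap\mathcal S_{Z'}\subseteq W^{\otimes D}$. Lemma 5, applied to $U=Y_Z^{-1}(W)$, gives $i(Z,Z')\le D^b\kappa$. Therefore

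$$1/\pi_{i(Z,Z')}\le p^{D^{2b}m\kappa}\le B^{13D^{2b}jm\kappa}.$$

The matrix $(Y_Z\mid Y_{Z'})$ has rank $2m-\kappa$, and $(Z\mid Z')$ consists of some of its rows. So at least $\kappa$ columns of $(Z\mid Z')$ lie in the span of the earlier columns. A subspace of dimension at most $2m$ contains at most $B^{2m}$ points of $[B]^{M_0}$. Thus a given value $\kappa\ge1$ occurs with probability at most $(2mB^{2m-M_0})^\kappa$. Since $M_0=13D^{2b}jm+3jm$ and $2m\le B$,

$$\mathbb E_{Z,Z'}\big[1/\pi_{i(Z,Z')}\big]\le1+\sum_{\kappa\ge1}\big(2mB^{2m-3jm}\big)^\kappa\le1+\frac2B .$$

As $B\ge2^r$, inequality (5) proves (c). □

## IV. A REDUCTION FROM 3SAT TO GAP-DkS

Given the game of Section II and the tokens of Theorem 1, construct an instance $(G,k)$ as follows.

1) The vertices are the pairs $(z,y)$, where $z$ is a token and $y\in U_z^\perp$. A vertex inherits the question and the answer of its token.
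2) Distinct vertices $(z,y)$ and $(z',y')$ are adjacent if both conditions hold:
   (a) the subspaces $U_z+\mathbb F_py$ and $U_{z'}+\mathbb F_py'$ are orthogonal;
   (b) their questions and answers win the game, in both orders.
3) Set $k=|Q|\,p^{d/2}$.

Every question has a token and $\dim U_z\le3$. Hence $k\le n\le p^{2d}$.

The next lemma is the core of the reduction. Its first step is a double count in the style of Kővári, Sós and Turán [16]. Its second step combines the spectral bound for inner products [9] with an uncertainty principle for non-orthogonal vectors. A similar principle is used in testing stabilizer states [3].

**Lemma 6.** *Suppose that the tokens satisfy (a) and the conclusion of (b) in Theorem 1. If the game has value at most $\omega$, where $1/p\le\omega\le1$, then every set of $k$ vertices of $G$ has density at most $16\,\omega^{1/10}$.*

*Proof.* Put $\theta=4\omega^{1/10}$. Since $\binom k2\ge k^2/4$, it suffices to show that no $k$ vertices span $\theta k^2$ or more edges. Suppose that some $k$ vertices do. Repeatedly delete vertices of degree less than $\theta k$. This leaves a nonempty set $S$ with $|S|\le k$ and minimum degree at least $\theta k$.

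For $S_1,S_2\subseteq S$, let $e(S_1,S_2)$ count the adjacent ordered pairs in $S_1\times S_2$. Then

$$e(S,S)\ge\theta^2k^2=16\,\omega^{1/5}k^2. \tag{6}$$

**Step 1: At most $p$ tokens of each question occur in $S$.**

Let $\mathcal T$ be the set of tokens of one question that occur in $S$, and suppose $|\mathcal T|>p$. For a vertex $u=(z',y')\in S$, let $\mathcal T_u=\{z\in\mathcal T:[v_z,y']=0\}$. By the degree bound, each $z\in\mathcal T$ lies in at least $\theta k$ of these sets. Hence at least $\theta k/2$ vertices $u$ have $|\mathcal T_u|\ge\theta|\mathcal T|/2$.

For such a vertex, choose tokens from $\mathcal T_u$ one at a time, keeping their vectors $v_z$ linearly independent. During the first $3d/4$ choices, property (b) excludes at most $\sqrt p\le\theta|\mathcal T|/4$ tokens each time. This gives at least $(\theta|\mathcal T|/4)^{3d/4}$ sequences of length $3d/4$.

On the other hand, the vectors of one such sequence are orthogonal to exactly $p^{d/4}$ vectors $y'$. So the sequence arises from at most $p^{d/4}p^{d/16}$ vertices. There are at most $|\mathcal T|^{3d/4}$ sequences, and therefore

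$$p^{5d/16}\ \ge\ \frac{\theta k}2\Big(\frac\theta4\Big)^{3d/4}\ \ge\ p^{d/2}\Big(\frac\theta4\Big)^{d}\ \ge\ p^{2d/5}.$$

This is a contradiction.

**Step 2: If the vertices of $S_1\subseteq S$ use at most $\eta|Q|$ questions, then**

$$e(S_1,S)\le\big(1/p+2\sqrt\eta\,\big)k^2. \tag{7}$$

We consider real functions on $\Omega$, with $\langle f,f'\rangle=\sum_xf(x)f'(x)$ and the corresponding norm. For a vertex $u=(z,y)$, let $f_u$ be the uniform probability distribution on $y+U_z$. For $S'\subseteq S$, let $F_{S'}=\sum_{u\in S'}f_u$.

Fix $S'$. Let $F_z$ be the sum of $f_u$ over the vertices of $S'$ with token $z$, and let $n_z$ be their number. The function $F_z$ is obtained by averaging the indicator of a set of size $n_z$ over the cosets of $U_z$. Hence $\|F_z\|^2\le n_z$. Moreover, $F_z$ is constant on cosets of $U_z$ and vanishes outside $U_z^\perp$.

Let $z\ne z'$ have the same question. By (a), there are $x\in U_z$ and $x'\in U_{z'}$ with $[x,x']\ne0$. On each line with direction $x$, the function $F_z$ is constant and exactly one point is orthogonal to $x'$. So the restriction of $F_z$ to $U_{z'}^\perp$ has norm at most $\|F_z\|/\sqrt p$. The same holds with $z$ and $z'$ exchanged. It follows that

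$$\langle F_z,F_{z'}\rangle\le\|F_z\|\,\|F_{z'}\|/p.$$

Sum over the tokens of one question that occur in $S'$. There are at most $p$ of them by Step 1, so

$$\Big\|\sum_zF_z\Big\|^2\le\sum_z\|F_z\|^2+\frac1p\Big(\sum_z\|F_z\|\Big)^2\le2\sum_zn_z .$$

Now sum over the questions, using the triangle inequality and the Cauchy–Schwarz inequality. For $S'=S_1$ and $S'=S$ we obtain

$$\|F_{S_1}\|\le\sqrt{2\eta|Q|k},\qquad\|F_S\|\le\sqrt{2|Q|k}.$$

If $u$ and $u'$ are adjacent, the supports of $f_u$ and $f_{u'}$ are orthogonal. All the functions are nonnegative, so

$$e(S_1,S)\le\sum_{[x,x']=0}F_{S_1}(x)F_S(x').$$

Let $\chi$ be a nontrivial additive character of $\mathbb F_p$. The indicator of $[x,x']=0$ equals $\frac1p\sum_{l\in\mathbb F_p}\chi(l[x,x'])$. For $l\ne0$, the matrix with entries $\chi(l[x,x'])$ is $p^{d/2}$ times a unitary matrix. Thus

$$e(S_1,S)\le\frac{|S_1||S|}p+p^{d/2}\|F_{S_1}\|\,\|F_S\|\le\frac{k^2}p+2\sqrt\eta\;p^{d/2}|Q|\,k .$$

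Since $k=|Q|p^{d/2}$, this is (7).

**Step 3: Extracting strategies.**

Put $\eta=\omega^{2/5}$. Call a question *heavy* if more than $p^{d/2}/\eta$ vertices of $S$ use it. At most $\eta|Q|$ questions are heavy. Let $S_1$ be the set of vertices of $S$ with a heavy question, and let $S_0=S\setminus S_1$.

For each question that occurs in $S_0$, each prover independently picks a uniform vertex of $S_0$ with that question and adopts its answer. The other questions are answered arbitrarily. Every adjacent ordered pair in $S_0\times S_0$ is picked with probability at least $\eta^2p^{-d}$, and the provers then win on its pair of questions. Hence $e(S_0,S_0)\,\eta^2p^{-d}\le\omega|Q|^2$, that is, $e(S_0,S_0)\le\omega k^2/\eta^2$. Together with (7), this gives

$$e(S,S)\le2e(S_1,S)+e(S_0,S_0)\le\Big(\frac2p+4\sqrt\eta+\frac\omega{\eta^2}\Big)k^2\le7\,\omega^{1/5}k^2,$$

which contradicts (6). □

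**Theorem 2.** *For every fixed $\epsilon>0$, there is a randomized algorithm with the following property. Given a 3SAT formula with $N$ clauses and an integer $1\le s\le N$, it outputs a graph $G$ and an integer $k$. Its running time and the size of $G$ are $2^{O(N^\epsilon\sqrt{Ns})}$. With probability $1-o(1)$ as $N\to\infty$:*

*1) if the formula is satisfiable, then $G$ has a $k$-clique;*

*2) otherwise every set of $k$ vertices of $G$ has density at most $2^{-s}$.*

*Proof.* Fix an integer $b\ge\max(2,2/\epsilon)$ and apply Lemma 1. Let $r=\lceil Cs\log N\rceil$ for a large constant $C$. Let $h\ge2$ be the least integer with $rh^{2b}\ge N'$, and let $m=h^b$. Build the game, the tokens and $(G,k)$ as above.

We have $m=O(1+\sqrt{N'/r})$. Since $s\le N$, this gives $mr\le\sqrt{Ns}\,(\log N)^{O(1)}$. Also $h^3=m^{3/b}\le N^{3\epsilon/4}(\log N)^{O(1)}$. By Theorem 1, $d\log p=O(N^\epsilon\sqrt{Ns})$, which proves the bounds on size and time.

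Suppose the formula is satisfiable, and let $T$ be a table with which the provers always win. This table does not depend on $\Psi$. With probability $1-o(1)$, Theorem 1(c) provides tokens $z_q$ for $T$. Extend $\sum_qU_{z_q}$ to an isotropic subspace $L$ of dimension $d/2$. The pairs $(z_q,y)$ with $q\in Q$ and $y\in L$ are $k$ vertices, and every two of them are adjacent.

Suppose the formula is unsatisfiable, and put $\omega=2^{-10(s+4)}$. For large $N$ we have $\log\nu\le2\log N$. So, if $C$ is large enough, Lemma 2 shows that the game has value at most $\omega$ with probability $1-o(1)$. We also have $p\ge2^r\ge1/\omega$, and the conclusion of Theorem 1(b) holds with probability $1-o(1)$. By Lemma 6, every set of $k$ vertices then has density at most $16\,\omega^{1/10}=2^{-s}$. □

## V. HARDNESS OF GAP-DkS AND OF Δ_β-WDkS FOR $\beta>\frac12$

In this section, algorithms may be randomized with bounded error.

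**Theorem 3.** *Assume randomized Almost-ETH. For all constants $0<\sigma<1$ and $0<\gamma<1-\sigma$, Gap-DkS$(2^{-(\log n)^\sigma})$ cannot be solved in time $O\big(n^{(\log n)^{1-\sigma-\gamma}}\big)$.*

*Proof.* Suppose it can. Given a formula with $N$ clauses, put

$$\epsilon=\gamma/12,\qquad x=N^{(1+3\epsilon)/(2-\sigma)},\qquad s=\lceil x^\sigma\rceil .$$

Since $2-\sigma-\gamma>1$, we have

$$x\le x^{2-\sigma-\gamma}\le N^{(1+\gamma/4)(1-\gamma/2)}\le N^{1-\gamma/4}.$$

In particular $s\le N$, so Theorem 2 applies. As $x^{1-\sigma/2}=N^{1/2+3\epsilon/2}$, we have $N^\epsilon\sqrt{Ns}=o(x)$. For large $N$, the reduction therefore takes time at most $2^x$, and $\log n\le x$. The density bound $2^{-s}$ is then at most $2^{-(\log n)^\sigma}$.

The assumed algorithm runs on $(G,k)$ in time $O(2^{x^{2-\sigma-\gamma}})$. Hence 3SAT is decided with bounded error in time $O(2^{N^{1-\gamma/4}})$, a contradiction. □

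**Remark 1.** *The algorithm of [12] solves this problem in time $n^{O((\log n)^{1-\sigma})}$. So the exponent $1-\sigma$ in Theorem 3 is best possible for every $\sigma$.*

**Theorem 4.** *Assume randomized Almost-ETH, and let $\beta>\frac12$ be rational. For all constants $0<\sigma<1$ and $0<\gamma<1-\sigma$, Δ_β-WDkS cannot be approximated with ratio $\frac1{2\beta}+2^{-(\log n)^\sigma}$ in time $O\big(n^{(\log n)^{1-\sigma-\gamma}}\big)$. This holds even if all weights lie in $\{1,2\beta\}$.*

*Proof.* Let $(G,k)$ be an instance of Gap-DkS($\delta$). As in [8], give weight $2\beta$ to the edges of $G$ and weight $1$ to its non-edges. Every weight is at most $\beta(1+1)$, so the resulting graph is Δ_β-metric. A set of $k$ vertices with density $\mu$ in $G$ has weight $(1+(2\beta-1)\mu)\binom k2$.

If $G$ has a $k$-clique, the optimum is $2\beta\binom k2$. An algorithm with ratio $\frac1{2\beta}+\delta$ then returns a set with $(2\beta-1)\mu\ge2\beta\delta$, and so $\mu>\delta$. In a "no" instance, no such set exists. The algorithm therefore solves Gap-DkS($\delta$), and Theorem 3 applies. □

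**Corollary 1.** *Assume randomized Almost-ETH, and fix $0<\gamma<1$. No algorithm with running time $O\big(n^{(\log n)^{1-\gamma}}\big)$ solves Gap-DkS($\delta$) for a constant $0<\delta<1$. For rational $\beta>\frac12$, no such algorithm approximates Δ_β-WDkS with a constant ratio larger than $\frac1{2\beta}$.*

*Proof.* Apply Theorems 3 and 4 with both parameters equal to $\gamma/2$, and note that $2^{-(\log n)^{\gamma/2}}$ tends to $0$. □

**Remark 2.** *For $\frac12<\beta\le1$, every constant ratio below $1$ can be reached in time $n^{O(\log n)}$ [2]. By [4], the same is true for any fixed $\beta$ when the weights lie in $\{1,2\beta\}$. In these cases, Corollary 1 is optimal up to the arbitrarily small $\gamma$.*

For polynomial time, a weaker assumption suffices.

**Corollary 2.** *Suppose that for some rational $\beta>\frac12$, Δ_β-WDkS has a polynomial-time algorithm with a constant ratio larger than $\frac1{2\beta}$. Then for every $\epsilon>0$, 3SAT with $N$ clauses can be decided in randomized time $2^{O(N^{1/2+\epsilon})}$.*

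*Proof.* Use Theorem 2 with a sufficiently large constant $s$, followed by the weights in the proof of Theorem 4. □

## VI. CONCLUDING REMARKS

We reduced 3SAT to Gap-DkS($2^{-s}$) with size $2^{O(N^\epsilon\sqrt{Ns})}$. Under randomized Almost-ETH, this shows that the algorithm of Feige and Seltser is optimal up to a factor $(\log n)^{o(1)}$ in the exponent, both for constant densities and for all densities $2^{-(\log n)^\sigma}$ with fixed $0<\sigma<1$.

Under the same hypothesis, the running time for Δ_β-WDkS with rational $\frac12<\beta\le1$ has a single jump among the constant ratios below $1$. The ratio $\frac1{2\beta}$ takes polynomial time, and every constant ratio between $\frac1{2\beta}$ and $1$ takes time $n^{(\log n)^{1\pm o(1)}}$.

Two questions remain open. The first is whether the reduction can be made deterministic. The main difficulty is to find an explicit replacement for the map $\Psi$. The second is whether the two questions of [8] are equivalent without any hypothesis: would a polynomial-time algorithm with a constant ratio above $\frac1{2\beta}$ imply a polynomial-time approximation scheme?
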